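\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Quantum Filtering for Single Photon and Superposed Coherent Inputs using Classical It\^o Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the single photon filtering theorem of Gough, James and Nurdin. As in that theorem, the system has bounded scattering, coupling and Hamiltonian operators, the photon has an arbitrary square integrable wave packet, and the output is observed by perfect homodyne detection. On Wiener space the unitary dynamics reduces to a linear It\^o equation for two system vectors. Inner products of these vectors give the unnormalized filter, and Girsanov's theorem normalizes it. The proof uses no ancilla, no discrete approximation and no previously known filter. The same calculation gives the filter for a finite superposition of coherent states.
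\end{abstract}

\section{Introduction}

A single photon in a prescribed wave packet is a basic carrier of quantum information \cite{KLM01}. When such a pulse is scattered by an atom or a cavity and the outgoing light is detected, one wants a running estimate of the scatterer based on the detector record. Computing this estimate is the task of \emph{quantum filtering} \cite{VPB92}, \cite{BHJ07}. The familiar filter for vacuum or coherent input relies on the independence of the past and the future of the field. A photon lacks this independence, and its filter, like its master equation \cite{GEPZ98}, consists of several coupled equations.

These equations were found by Gough, James and Nurdin \cite[Theorem 3.8]{GJN11}, and several derivations are now available. The one in \cite{GJN11} adjoins a two-level ancilla, finds a filter for the enlarged system by the quantum It\^o calculus, and then takes ratios of its components. In \cite{GJNC12}, \cite{GJN14} the ancilla is instead a source that emits the photon. That route needs a source model, the series product, the vacuum filtering theorem, and a proof that the cascade reproduces the original conditional expectation. Moreover, the coupling of the source is singular at the end of a pulse of finite duration. Two later derivations avoid ancillas. Baragiola and Combes \cite{BC17} calculate with Kraus operators for infinitesimal time intervals. D\k{a}browska, Sarbicki and Chru\'sci\'nski \cite{DSC17} use a discrete collision model with trivial scattering operator, and reach continuous time by an expansion in the time step; see \cite{AD17} for superpositions of coherent states. To obtain a proof for the quantum stochastic model from either calculation, one must still justify the limit.

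Here we prove the theorem directly in continuous time. We regard the state of the system and field as a function of the measurement record. The part of this function that has already interacted obeys a linear It\^o equation (Lemma \ref{lem:linear}), and the rest is a Gaussian variable that can be averaged out by inspection. The classical product and quotient rules then give the filter. From quantum stochastic calculus we need only the standard properties of the unitary evolution that are required to pose the problem.

The ingredients have precedents. The closest is \cite{DSC17}, where the discrete counterparts of our two vectors and of formula (\ref{eq:sigma}) appear. A hierarchy with one common normalizing factor is also used in \cite{BC17}. For vacuum input, linear filtering equations are due to Belavkin \cite{VPB92} (see also \cite{GG94}), and the route through Wiener space and Girsanov's theorem is followed in \cite{PU17}. Lemma \ref{lem:linear} is the Attal--Meyer form \cite{AM93}, \cite{AL04} of the Schr\"odinger equation, and we prove it from scratch. Our contribution is to combine these ideas into a short and complete proof of the single photon theorem.

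Section \ref{sec:problem} sets out the model. Section \ref{sec:photon} contains the whole proof and ends with the filter, Theorem \ref{thm:main}. Section \ref{sec:cat} applies the same steps to superpositions of coherent states, and Section \ref{sec:conclusion} closes with some comments. As in \cite{GJN11}, there is one field channel, detection is perfect, and all system operators are bounded.

\emph{Notation:} A star denotes an adjoint or a complex conjugate, and inner products are linear in the second argument. We write $(a,b)$ for the inner product of the system space and $\langle a\vert b\rangle$ for that of the field or of the composite space. Tensor signs and identity factors are usually omitted. For $f\in L^2[0,\infty)$ we put $f_{t]}=f1_{[0,t]}$ and $f_{(t}=f1_{(t,\infty)}$.

\section{Problem Formulation}
\label{sec:problem}

The system has a separable Hilbert space $\mathfrak H_S$ and starts in a unit vector $\eta$. The field starts in a unit vector $\Psi$ of the Fock space $\mathfrak F$ over $L^2[0,\infty)$, and $\mathfrak H=\mathfrak H_S\otimes\mathfrak F$. The exponential vectors $e(f)$ satisfy $\langle e(g)\vert e(f)\rangle=\exp\int_0^\infty g^*f\,ds$, and those with bounded $f$ span a dense subspace of $\mathfrak F$. For each $t$ we have $\mathfrak F=\mathfrak F_{t]}\otimes\mathfrak F_{(t}$ and $e(f)=e(f_{t]})\otimes e(f_{(t})$.

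Let $S,L,H$ be bounded system operators, with $S$ unitary and $H$ self-adjoint. Put
\[
G=\tfrac12L^*L+iH,\qquad \mathcal L(X)=L^*XL-G^*X-XG,
\]
so that $\mathcal L$ is the Lindblad generator. The evolution is the solution of the Hudson--Parthasarathy equation
\begin{equation}
dU(t)=\{(S-I)d\Lambda(t)+L\,dB^*(t)-L^*S\,dB(t)-G\,dt\}U(t),\quad U(0)=I.
\label{eq:HP}
\end{equation}
We use the following standard facts about it \cite{HP84}, \cite{KRP92}.
\begin{enumerate}
\item[(U1)] $U(t)$ is unitary and strongly continuous in $t$. It is adapted, meaning that it acts trivially on the factor $\mathfrak F_{(t}$.
\item[(U2)] For $u\in\mathfrak H_S$ and bounded $f,g\in L^2[0,\infty)$, equation (\ref{eq:HP}) holds between exponential vectors. That is, with $v=u\,e(g)$ and with $f,g$ evaluated at $t$ in the braces,
\[
d\langle v\vert U(t)\eta e(f)\rangle=\langle v\vert\{g^*f(S-I)+g^*L-fL^*S-G\}U(t)\eta e(f)\rangle\,dt .
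\]
\item[(U3)] For $s\le t$, the operator $U(t)U(s)^*$ acts trivially on the factor $\mathfrak F_{s]}$.
\end{enumerate}

A system operator evolves as $X(t)=U(t)^*XU(t)$. The detector records
\[
Y(t)=U(t)^*Z(t)U(t),\qquad Z(t)=B(t)+B^*(t).
\]
Let $\mathscr Z_t$ and $\mathscr Y_t$ be the von Neumann algebras generated by $Z(s)$ and by $Y(s)$ for $s\le t$. By (U3), $Y(s)=U(t)^*Z(s)U(t)$ whenever $s\le t$. Hence $\mathscr Y_t=U(t)^*\mathscr Z_tU(t)$ is commutative and commutes with $X(t)$. We seek equations for the conditional expectation $\hat X(t)$, which is the function of the record up to time $t$ determined almost surely by
\begin{equation}
\mathbb E_{\eta\Psi}[\hat X(t)K]=\mathbb E_{\eta\Psi}[X(t)K]\quad\text{for all }K\in\mathscr Y_t .
\label{eq:ce}
\end{equation}
Here $\mathbb E_{\eta\Psi}[\,\cdot\,]=\langle\eta\Psi\vert\cdot\vert\eta\Psi\rangle$.

\section{Single Photon Input Fields}
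\label{sec:photon}

\subsection{Field States on Wiener Space}

Let $Q$ be Wiener measure, $\mathbf E$ its expectation, and $\mathcal F_t$ the completed natural filtration. The Wiener--It\^o--Segal isomorphism \cite{PAM95} identifies $\mathfrak F$ with $L^2(Q)$ in such a way that $Z(t)$ becomes multiplication by the Wiener process, which we also call $Z(t)$. Under this identification
\begin{equation}
e(f)=1+\int_0^\infty f(s)e(f_{s]})\,dZ(s),\qquad \mathbf E[e(f)\,\vert\,\mathcal F_t]=e(f_{t]}).
\label{eq:exp}
\end{equation}
The factors $\mathfrak F_{t]}$ and $\mathfrak F_{(t}$ consist of the functions of the increments of $Z$ before and after $t$, and their tensor product is the pointwise product. Vectors in $\mathfrak H$ are now $\mathfrak H_S$-valued random variables, with $\langle a\vert b\rangle=\mathbf E[(a,b)]$.

The algebra $\mathscr Z_t$ consists of the bounded $\mathcal F_t$-measurable functions $F$. So $\mathscr Y_t$ consists of the operators
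\[
F(Y)=U(t)^*FU(t),
\]
and by (U3) this operator is unchanged if $t$ is increased. We identify every $\mathcal F_t$-measurable function, bounded or not, with the corresponding function of the record. In particular $Z$ is identified with $Y$.

Fix a complex wave packet $\xi$ with $\int_0^\infty|\xi|^2ds=1$. The vacuum and the single photon state $\Psi=\vert1_\xi\rangle=B^*(\xi)\vert0\rangle$ are, respectively, the random variables
\[
\phi_0=1,\qquad \phi_1=\int_0^\infty\xi(s)\,dZ(s).
\]
We write $\mathbb E_{jk}[\,\cdot\,]=\langle\eta\phi_j\vert\cdot\vert\eta\phi_k\rangle$ for $j,k\in\{0,1\}$, and $r(t)=\int_t^\infty|\xi|^2ds$.

\subsection{Linear Equation}

By It\^o's representation theorem \cite[Chapter V]{RY99}, each $\phi\in\mathfrak F$ has a unique expansion $\phi=c+\int_0^\infty h_s\,dZ(s)$ with $c\in\mathbb C$ and $h$ adapted, and
\[
\|\phi\|^2=|c|^2+\int_0^\infty\|h_s\|^2ds .
\]
We associate with $\phi$ the two $\mathfrak H_S$-valued processes
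\begin{equation}
\psi_t=U(t)\big(\eta\,\mathbf E[\phi\,\vert\,\mathcal F_t]\big),\qquad \chi_t=U(t)(\eta h_t).
\label{eq:pair}
\end{equation}

\begin{lemma}
\label{lem:linear}
For every $\phi\in\mathfrak F$ and $t\ge0$,
\begin{equation}
\psi_t=c\eta+\int_0^t(L\psi_s+S\chi_s)\,dZ(s)-\int_0^t(G\psi_s+L^*S\chi_s)\,ds .
\label{eq:linear}
\end{equation}
\end{lemma}

\begin{proof}
By (U1), $\psi$ and $\chi$ are adapted, $\|\psi_s\|\le\|\phi\|$, and $\int_0^\infty\|\chi_s\|^2ds\le\|\phi\|^2$. Both sides of (\ref{eq:linear}) are therefore bounded linear functions of $\phi$ with values in $\mathfrak H$. So it suffices to take $\phi=e(f)$ and to compare inner products with $v=u\,e(g)$, where $f$ and $g$ are bounded.

In this case (\ref{eq:exp}) gives $c=1$ and $\chi_t=f(t)\psi_t$, and (U1) gives $U(t)\eta e(f)=\psi_t\,e(f_{(t})$. Hence, for any system operator $A$,
\[
\langle v\vert A\psi_t\rangle=\exp\Big(-\int_t^\infty g^*f\,ds\Big)\langle v\vert A\,U(t)\eta e(f)\rangle .
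\]
Take $A=I$ and differentiate using (U2). The exponential contributes $g^*f$, which turns $S-I$ into $S$, and we obtain
\[
\langle v\vert\psi_t\rangle=\langle v\vert\eta\rangle+\int_0^t\big\{g^*(s)\langle v\vert L\psi_s+S\chi_s\rangle-\langle v\vert G\psi_s+L^*S\chi_s\rangle\big\}\,ds .
\]
This is the inner product of $v$ with the right side of (\ref{eq:linear}). Indeed, (\ref{eq:exp}) and the It\^o isometry show that $\langle v\vert\int_0^ta_s\,dZ(s)\rangle=\int_0^tg^*(s)\langle v\vert a_s\rangle\,ds$ for every adapted square integrable process $a$.
\end{proof}

From now on $\psi$ denotes the continuous version given by (\ref{eq:linear}). If $(\psi',\chi')$ is the pair associated with a second field vector, the classical It\^o product rule gives
\begin{align}
d(\psi',X\psi)={}&\big\{(L\psi'+S\chi',X(L\psi+S\chi))\notag\\
&\quad-(G\psi'+L^*S\chi',X\psi)-(\psi',X(G\psi+L^*S\chi))\big\}dt\notag\\
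&+\big\{(L\psi'+S\chi',X\psi)+(\psi',X(L\psi+S\chi))\big\}dZ\notag\\
={}&\big\{(\psi',\mathcal L(X)\psi)+(\chi',S^*[X,L]\psi)\notag\\
&\quad+(\psi',[L^*,X]S\chi)+(\chi',S^*XS\chi)\big\}dt\notag\\
&+\big\{(\psi',(XL+L^*X)\psi)+(\chi',S^*X\psi)+(\psi',XS\chi)\big\}dZ .
\label{eq:product}
\end{align}

\subsection{Unnormalized Filter}

For $\phi_0$ and $\phi_1$, the pairs (\ref{eq:pair}) are
\[
\psi^0_t=U(t)\eta,\quad\chi^0_t=0,\qquad
\psi^1_t=U(t)\Big(\eta\int_0^t\xi\,dZ\Big),\quad\chi^1_t=\xi(t)\psi^0_t .
\]
Define
\begin{equation}
\begin{aligned}
\sigma^{11}_t(X)&=(\psi^1_t,X\psi^1_t)+r(t)(\psi^0_t,X\psi^0_t),\\
\sigma^{jk}_t(X)&=(\psi^j_t,X\psi^k_t)\qquad\text{for }(j,k)\ne(1,1),
\end{aligned}
\label{eq:sigma}
\end{equation}
and let $\sigma^{jk}_t=0$ if either index is $-1$.

\begin{lemma}
\label{lem:zakai}
Let $j,k\in\{0,1\}$. For bounded $\mathcal F_t$-measurable $F$,
\begin{equation}
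\mathbb E_{jk}[X(t)F(Y)]=\mathbf E[\sigma^{jk}_t(X)F].
\label{eq:density}
\end{equation}
Moreover, $\sigma^{jk}_0(X)=\delta_{jk}(\eta,X\eta)$ and
\begin{align}
d\sigma^{jk}_t(X)={}&\big\{\sigma^{jk}_t(\mathcal L(X))+\xi^*\sigma^{j-1,k}_t(S^*[X,L])+\xi\,\sigma^{j,k-1}_t([L^*,X]S)\notag\\
&\quad+|\xi|^2\sigma^{j-1,k-1}_t(S^*XS-X)\big\}dt\notag\\
&+\big\{\sigma^{jk}_t(XL+L^*X)+\xi^*\sigma^{j-1,k}_t(S^*X)+\xi\,\sigma^{j,k-1}_t(XS)\big\}dZ .
\label{eq:zakai}
\end{align}
\end{lemma}

\begin{proof}
The left side of (\ref{eq:density}) is $\mathbf E[(U(t)\eta\phi_j,XU(t)\eta\phi_k)F]$. By (U1),
\[
U(t)\eta\phi_0=\psi^0_t,\qquad U(t)\eta\phi_1=\psi^1_t+\zeta_t\psi^0_t,\qquad\text{where }\zeta_t=\int_t^\infty\xi\,dZ .
\]
The variable $\zeta_t$ is independent of $\mathcal F_t$, with $\mathbf E\zeta_t=0$ and $\mathbf E|\zeta_t|^2=r(t)$. Averaging over it gives (\ref{eq:density}).

The initial values follow from $\psi^0_0=\eta$, $\psi^1_0=0$ and $r(0)=1$. For $(j,k)\ne(1,1)$, equation (\ref{eq:zakai}) is (\ref{eq:product}) with $\chi^0=0$ and $\chi^1=\xi\psi^0$. For $j=k=1$, add to (\ref{eq:product}) the identity
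\[
d\big(r\sigma^{00}_t(X)\big)=\big\{r\sigma^{00}_t(\mathcal L(X))-|\xi|^2\sigma^{00}_t(X)\big\}dt+r\sigma^{00}_t(XL+L^*X)\,dZ .\qedhere
\]
\end{proof}

\subsection{Single Photon Quantum Filter}

It remains to normalize. We use Girsanov's theorem in its form for an absolutely continuous, not necessarily equivalent, change of measure \cite[Chapter VIII, \S1]{RY99}.

\begin{quote}
Let $N$ be a nonnegative $Q$-martingale with $N_0=1$ and $dN_t=\nu_t\,dZ(t)$, and let $P=N_TQ$ on $\mathcal F_T$. Then $P$-almost surely $N>0$ throughout $[0,T]$. With $\kappa=\nu/N$, the process $W(t)=Z(t)-\int_0^t\kappa_s\,ds$ is an $\mathcal F_t$-Wiener process on $[0,T]$ under $P$. Stochastic integrals against $Z$ formed under $Q$ agree $P$-almost surely with those formed under $P$.
\end{quote}

In this situation It\^o's formula gives $d(1/N)=-(\kappa/N)\,dW$ under $P$. Consequently
\begin{equation}
d\sigma=a\,dt+b\,dZ\quad\Longrightarrow\quad
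d\Big(\frac\sigma N\Big)=\frac aN\,dt+\Big(\frac bN-\kappa\,\frac\sigma N\Big)dW .
\label{eq:quotient}
\end{equation}

Now put
\begin{equation}
N_t=\sigma^{11}_t(I),\qquad \pi^{jk}_t(X)=\sigma^{jk}_t(X)/N_t,
\label{eq:pi}
\end{equation}
with $\pi^{jk}_t(X)=0$ where $N_t=0$.

\begin{theorem}[Gough, James and Nurdin]
\label{thm:main}
In the model of Section \ref{sec:problem}, let the field state be $\vert1_\xi\rangle$, where $\xi$ is any unit vector in $L^2[0,\infty)$. Then, for every bounded system operator $X$,
\[
\hat X(t)=\mathbb E_{11}[X(t)\,\vert\,\mathscr Y_t]=\pi^{11}_t(X).
\]
The innovations process, defined by $W(0)=0$ and
\begin{equation}
dW(t)=dY(t)-\kappa_t\,dt,\quad
\kappa_t=\pi^{11}_t(L+L^*)+\xi(t)\pi^{10}_t(S)+\xi^*(t)\pi^{01}_t(S^*),
\label{eq:innovation}
\end{equation}
is a $\mathscr Y_t$-Wiener process in the single photon state. Almost surely in that state,
\begin{align*}
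d\pi^{11}_t(X)={}&\big\{\pi^{11}_t(\mathcal L(X))+\xi^*\pi^{01}_t(S^*[X,L])+\xi\,\pi^{10}_t([L^*,X]S)\\
&\quad+|\xi|^2\pi^{00}_t(S^*XS-X)\big\}dt\\
&+\big\{\pi^{11}_t(XL+L^*X)+\xi^*\pi^{01}_t(S^*X)+\xi\,\pi^{10}_t(XS)-\kappa_t\pi^{11}_t(X)\big\}dW,\\
d\pi^{10}_t(X)={}&\big\{\pi^{10}_t(\mathcal L(X))+\xi^*\pi^{00}_t(S^*[X,L])\big\}dt\\
&+\big\{\pi^{10}_t(XL+L^*X)+\xi^*\pi^{00}_t(S^*X)-\kappa_t\pi^{10}_t(X)\big\}dW,\\
d\pi^{01}_t(X)={}&\big\{\pi^{01}_t(\mathcal L(X))+\xi\,\pi^{00}_t([L^*,X]S)\big\}dt\\
&+\big\{\pi^{01}_t(XL+L^*X)+\xi\,\pi^{00}_t(XS)-\kappa_t\pi^{01}_t(X)\big\}dW,\\
d\pi^{00}_t(X)={}&\pi^{00}_t(\mathcal L(X))\,dt+\big\{\pi^{00}_t(XL+L^*X)-\kappa_t\pi^{00}_t(X)\big\}dW,
\end{align*}
starting from $\pi^{jk}_0(X)=\delta_{jk}(\eta,X\eta)$.
\end{theorem}

\begin{proof}
By (\ref{eq:density}) with $X=I$, the law of the record up to time $t$ in the single photon state is $N_tQ$. By (\ref{eq:sigma}), $|\sigma^{11}_t(X)|\le\|X\|N_t$. So $\pi^{11}_t(X)$ is bounded, and $N_t\pi^{11}_t(X)=\sigma^{11}_t(X)$ even where $N_t=0$. For bounded $\mathcal F_t$-measurable $F$ we get
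\[
\mathbb E_{11}[\pi^{11}_t(X)F(Y)]=\mathbf E[N_t\pi^{11}_t(X)F]=\mathbf E[\sigma^{11}_t(X)F]=\mathbb E_{11}[X(t)F(Y)],
\]
which is (\ref{eq:ce}).

For $X=I$ the drift in (\ref{eq:zakai}) vanishes, so that
\[
dN_t=\big\{\sigma^{11}_t(L+L^*)+\xi\,\sigma^{10}_t(S)+\xi^*\sigma^{01}_t(S^*)\big\}dZ .
\]
Thus $N$ is a nonnegative local martingale with constant mean $1$, and hence a martingale. Apply Girsanov's theorem on an arbitrary interval $[0,T]$. The measure $P$ is the law of the record, and $\kappa$ and $W$ are those of (\ref{eq:innovation}), so $W$ is a Wiener process. Applying (\ref{eq:quotient}) to (\ref{eq:zakai}) gives the four equations, and $N_0=1$ gives their initial values.
\end{proof}

\begin{remark}
The processes (\ref{eq:pi}) are the ones defined in \cite{GJN11}. That paper uses the extended state $\alpha_1e_1\eta\phi_1+\alpha_0e_0\eta\phi_0$, with orthonormal ancilla vectors $e_0,e_1$ and weights $w_{jk}=\alpha_j^*\alpha_k\neq0$. By (\ref{eq:density}), the record has density $D_t=w_{11}N_t+w_{00}\sigma^{00}_t(I)$ in that state, and the conditional expectation of $\vert e_j\rangle\langle e_k\vert\otimes X(t)$ is $\tilde\pi^{jk}_t(X)=w_{jk}\sigma^{jk}_t(X)/D_t$. The defining ratio of \cite{GJN11} is therefore
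\[
\frac{w_{11}\,\tilde\pi^{jk}_t(X)}{w_{jk}\,\tilde\pi^{11}_t(I)}=\frac{\sigma^{jk}_t(X)}{N_t}.
\]
\end{remark}

\begin{remark}
In the four equations printed in \cite[Theorem 3.8]{GJN11}, the labels $10$ and $01$ are interchanged inside the factor that we call $\kappa_t$. This is a misprint. The formula given there for the innovations agrees with (\ref{eq:innovation}), and $\pi^{11}_t(I)=1$ forces the same factor in both places.
\end{remark}

\section{Fields in a Superposition of Coherent States}
\label{sec:cat}

Let $\Psi=\sum_{j=1}^n\alpha_j\vert f_j\rangle$ be a unit vector, where $f_j\in L^2[0,\infty)$ and $\vert f\rangle=e^{-\|f\|^2/2}e(f)$. In this section $(\psi^j,\chi^j)$ is the pair (\ref{eq:pair}) associated with $\vert f_j\rangle$, and we redefine
\[
\sigma^{jk}_t(X)=\exp\Big(\int_t^\infty f_j^*f_k\,ds\Big)(\psi^j_t,X\psi^k_t),\qquad
\sigma_t(X)=\sum_{j,k}\alpha_j^*\alpha_k\sigma^{jk}_t(X).
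\]
Set $N_t=\sigma_t(I)$ and $\pi^{jk}_t=\sigma^{jk}_t/N_t$, again with the value $0$ where $N_t=0$. Finally, write $L_k=L+f_k(t)S$ and
\[
\mathcal G^{jk}_t(X)=\mathcal L(X)+f_j^*S^*[X,L]+f_k[L^*,X]S+f_j^*f_k(S^*XS-X).
\]

\begin{theorem}
\label{thm:cat}
In the model of Section \ref{sec:problem} with this field state $\Psi$, we have $\hat X(t)=\sum_{j,k}\alpha_j^*\alpha_k\pi^{jk}_t(X)$. With $\kappa_t=\sum_{j,k}\alpha_j^*\alpha_k\pi^{jk}_t(L_k+L_j^*)$, the process $W(t)=Y(t)-\int_0^t\kappa_s\,ds$ is a $\mathscr Y_t$-Wiener process in the state $\eta\Psi$. Almost surely in that state,
\[
d\pi^{jk}_t(X)=\pi^{jk}_t(\mathcal G^{jk}_t(X))\,dt+\big\{\pi^{jk}_t(XL_k+L_j^*X)-\kappa_t\pi^{jk}_t(X)\big\}dW,
\]
starting from $\pi^{jk}_0(X)=\langle f_j\vert f_k\rangle(\eta,X\eta)$.
\end{theorem}

\begin{proof}
By (U1), $U(t)\eta\vert f_j\rangle=\psi^j_t\,e((f_j)_{(t})$. Averaging over the future gives
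\[
\sigma_t(X)=\mathbf E[(U(t)\eta\Psi,XU(t)\eta\Psi)\,\vert\,\mathcal F_t].
\]
Hence $|\sigma_t(X)|\le\|X\|N_t$ and $\mathbb E_{\eta\Psi}[X(t)F(Y)]=\mathbf E[\sigma_t(X)F]$. Since $\chi^j=f_j\psi^j$, formula (\ref{eq:product}) yields
\[
d\sigma^{jk}_t(X)=\sigma^{jk}_t(\mathcal G^{jk}_t(X))\,dt+\sigma^{jk}_t(XL_k+L_j^*X)\,dZ,
\]
where the term $-f_j^*f_kX$ comes from the exponential factor. We have $\sigma^{jk}_0(X)=\langle f_j\vert f_k\rangle(\eta,X\eta)$, $N_0=1$ and $\mathcal G^{jk}_t(I)=0$. The proof of Theorem \ref{thm:main} now applies, with $\sigma_t$ in place of $\sigma^{11}_t$.
\end{proof}

\begin{remark}
The equations of \cite[Theorem 4.6]{GJN11} result from applying (\ref{eq:quotient}) with a different normalizer, $N'_t=\sum_jp_j\sigma^{jj}_t(I)$, where $p_j=|\alpha_j|^2/\sum_l|\alpha_l|^2$. They hold almost surely in the state $\eta\Psi$, because $N_t$ is at most a constant multiple of $N'_t$ by the Cauchy--Schwarz inequality. Their driving process $W'$ is a Wiener process for the mixture $\sum_jp_j\vert f_j\rangle\langle f_j\vert$. Contrary to the statement there, it need not be one for $\Psi$.

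For example, take $S=I$, $L=H=0$, $n=2$, $\alpha_1=\alpha_2$ and $f_1=-f_2=iq$, with $q$ real, nonzero and supported in $[0,T]$. Then $L_j+L_j^*=0$, so $W'=Y$. But the law of $Y$ on $[0,T]$ has the nonconstant density $N_T\propto\cos^2(\int_0^Tq\,dZ)$ with respect to Wiener measure.
\end{remark}

\section{Discussion and Conclusion}
\label{sec:conclusion}

For bounded system operators and perfect homodyne detection, both filters come from the linear equation (\ref{eq:linear}), one product rule and one quotient rule. The input state enters only through the process $\chi$ and through the inner products of the field vectors that have yet to reach the system. For a photon those inner products are $1$, $0$ and $r(t)$, and they do the work done by the ancilla in the embedding proofs.

The argument never divides by $r(t)$, so pulses of finite duration need no separate treatment. The stochastic differential of the filter is also calculated directly, without first postulating its form. Finally, (\ref{eq:sigma}) expresses all four components of the single photon filter through two vectors, as was observed for the discrete model in \cite{DSC17}. Photon counting, imperfect detection and unbounded coefficients have not been considered here.

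\end{document}
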